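# BARRIERS FOR SEMIDEFINITE PROGRAMMING WHOSE HESSIANS ARE SHORT SUMS OF KRONECKER PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hessian of $-\ln\det X$ is a single conjugation $D\mapsto ADA^T$. We ask which functions of a symmetric matrix have Hessians that are sums of $k$ self-adjoint conjugations. Suppose that $H$ is such a function, of class $\mathcal C^3$ on a connected open set, and that at one point every non-trivial complex combination of the $k$ conjugating matrices has rank at least $7k$. We prove that $H$ is a quadratic polynomial minus a positive combination of log-determinants of real, complex or quaternionic pencils with completely positive linear parts. The reason is that the third derivative of $H$ is the multiplication table of a $k$-dimensional associative algebra. If $H$ is also a logarithmically homogeneous barrier for the positive semidefinite cone, it follows that $H=c_0-\sum_j c_j\ln\det\Phi_j(X)$ with completely positive maps $\Phi_j$. The rank condition cannot be dropped. Without it, and even if a term of rank $\ell$ is added to the Hessians, a smooth $H$ is still, locally on an open dense set, the envelope of a family of such determinantal functions. The number of parameters is bounded in terms of $k$ and $\ell$ alone.

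**Key words.** semidefinite programming, barrier functionals, Kronecker products, completely positive maps, Frobenius algebras.

**AMS subject classification.** Primary: 90C22, 15A69. Secondary: 90C51, 53A15, 13C40.

## 1 Introduction

### 1.1 From One Kronecker Product to Several

Hauser [11] proved that the self-scaled barriers [17] for the cone $\Sigma_+$ of positive semidefinite matrices are the functionals $-c_1\ln\det X+c_0$. The classification was then completed for all symmetric cones [12, 13, 19]. Hauser's proof starts from the fact that each Hessian of such a barrier is a single Kronecker product, the conjugation
$$\mathcal C(A):D\mapsto ADA^T .$$
The same fact makes the barrier cheap to use, since its Hessian can be stored in $O(n^2)$ numbers and applied in $O(n^3)$ operations. A sum of $k$ conjugations costs only $k$ times as much. Which functionals have Hessians of this kind?

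If $\Phi(X)=\sum_{i=1}^mB_i^TXB_i$, then the Hessian of $-\ln\det\Phi(X)$ is a sum of $m^2$ conjugations. Positive combinations of these functionals occur in Gurvits' capacity [9] and in the Gaussian formula for Brascamp–Lieb constants [3]. We show that the shape of the Hessian essentially characterises them. No convexity, invariance or algebraicity is assumed.

i) If the conjugating matrices satisfy a rank condition at one point of a connected domain, then the functional is given on the whole domain by the determinantal formula (1.1) below (Theorem 3.4).

ii) With no rank condition, and with an additional term of bounded rank in the Hessian, a smooth functional is locally, on an open dense set, an envelope of functionals (1.1). The number of parameters does not depend on $n$ (Theorem 3.5).

iii) If conjugations may also be subtracted, and the matrices are of class $\mathcal C^1$ and satisfy a rank condition, then the local solutions are the potentials of $k$-dimensional symmetric Frobenius algebras with involution (Theorem 3.3).

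Earlier results concern either one conjugation or special functions. For $k=1$, the closest result besides the papers above is Bertram's Liouville theorem [4] for maps whose differentials lie in the structure group of a Jordan algebra. Hildebrand [14] obtained Jordan algebras from potentials with parallel third derivative. For $k\ge2$ the sums of $k$ conjugations do not form a group, and our algebra has dimension $k$, not the dimension of the underlying space.

For a trace function $\operatorname{tr}f(X)$ the Hessian is a Hadamard product with a Loewner matrix of $f'$, and bounded rank of these matrices classically characterises rational functions [2]. There are also noncommutative versions of this theorem of Kronecker [7, 21], which start from an operator or a noncommutative function. We start from an arbitrary function of the entries of a matrix of one fixed size.

Finally, Kummer, Plaumann and Vinzant [15] showed that a definite determinantal representation makes certain second logarithmic derivatives sums of squares, and gave a criterion for such representations of multiaffine polynomials. Since $\mathcal C(A)[xx^T,yy^T]=(y^TAx)^2$, our results are converses of a similar kind. We know of no earlier classification for $k\geq 2$.

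### 1.2 Frames and Determinantal Functionals

If $A$ has symmetric part $A_+$ and skew part $A_-$, then the self-adjoint part of $\mathcal C(A)$ is $\mathcal C(A_+)+\mathcal C(A_-)$. Hessians are self-adjoint, so at the price of doubling $k$ we may restrict attention to symmetric and skew matrices. Their conjugations are what we call *self-adjoint conjugations*.

**Definition 1.1.** A *frame* of length $k$ is a tuple $A=(A_1,\dots,A_k)$ of real $n\times n$ matrices with $A_r^T=\epsilon_rA_r$ for some *parities* $\epsilon_r=\pm1$. We put
$$\mathcal C_A:=\sum_r\mathcal C(A_r),\qquad \rho(A):=\min\Big\{\operatorname{rank}\sum_r\lambda_rA_r:\ 0\neq\lambda\in\mathbb C^k\Big\}.$$

The frames with $\rho(A)<t$ form an algebraic set. If $n\geq 8k^2$, a generic frame has $\rho(A)\ge7k$, because there is one whose members are invertible blocks of size $8k$ in disjoint diagonal positions.

**Definition 1.2.** A *determinantal functional* of length $k$ is a function
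$$F(X)=Q(X)-\sum_j c_j\ln\big|\det\big(C_j+\Phi_j(X)\big)\big|,\qquad \Phi_j(X)=\sum_{i=1}^{m_j}B_{ji}^*XB_{ji}. \tag{1.1}$$
Here $c_j>0$, the $B_{ji}$ are $n\times d_j$ matrices over $\mathbb K_j\in\{\mathbb R,\mathbb C,\mathbb H\}$ with $\Phi_j(I)\succ0$, and $C_j$ is Hermitian over $\mathbb K_j$. The function $Q$ is a polynomial of degree at most two whose Hessian is a sum of $k_0$ self-adjoint conjugations, and
$$k=k_0+\sum_jm_j^2\dim_{\mathbb R}\mathbb K_j .$$
The functional is defined off the set $Z$ on which one of the determinants vanishes.

**Definition 1.3.** Let $F(X,p)$ be smooth, with $p$ in an open subset of $\mathbb R^N$. A function $H$ is an *envelope* of this family if there is a smooth map $p(X)$ such that $H(X)=F(X,p(X))$, and such that $F_p=0$ and $F_{pp}$ is non-singular at $(X,p(X))$.

### 1.3 Notation

We write $\Sigma$ for the space of real symmetric $n\times n$ matrices and $\Sigma_{++}$ for the interior of $\Sigma_+$. The trace inner product identifies operators on $\Sigma$ with bilinear forms. For a subspace $U\subseteq\mathbb R^n$, the matrices in $\Sigma$ with image in $U$ form the subspace $\Sigma(U)$. The determinant of a Hermitian matrix is the product of its eigenvalues, also over $\mathbb H$. Smooth means $\mathcal C^\infty$.

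## 2 Representation Theorems for Sums of Conjugations

This section contains the algebra needed in Section 3. We allow signs $\sigma_r=\pm1$ and consider
$$q_A:=\sum_r\sigma_r\,\mathcal C(A_r).$$
By polarisation, every self-adjoint sum of $m$ symmetrised Kronecker products $D\mapsto PDP'^T+P'DP^T$ has this form with $k\le4m$. In the *definite case* all signs are positive, and $q_A=\mathcal C_A$.

### 2.1 Frobenius Algebras and Their Potentials

Fix the signs and parities. On $V=\mathbb R^k$ put
$$\langle e_r,e_s\rangle=\sigma_r\delta_{rs},\qquad e_r^*=\epsilon_re_r,\qquad g(u,v)=\langle u,v^*\rangle .$$
We identify a frame with the matrix $A=\sum_rA_r\otimes e_r\in M_n(V)$, whose entries satisfy $A_{ji}=A_{ij}^*$. For $x,y\in\mathbb R^n$ let $a_{xy}:=x^TAy\in V$, so that $a_{yx}=a_{xy}^*$. With $\Gamma(P,P'):=\sum_{i,j}g(P_{ij},P'_{ji})$ we have
$$q_A(D,E)=\Gamma(AD,AE),\qquad q_A(xx^T,yy^T)=\langle a_{xy},a_{xy}\rangle. \tag{2.1}$$
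Thus $q_A$ does not change when an isometry of $V$ commuting with $*$ is applied to the entries of $A$.

**Definition 2.1.** A bilinear product on $V$ is *admissible* if $(uv)^*=v^*u^*$ and $g(uv,t)=g(u,vt)$ for all $u,v,t$. If it is also associative, we call $V$ a *Frobenius algebra*. A unit is not required. Given such an algebra, a frame $\hat A$, a point $X_0$ and an affine function $\lambda$, the corresponding *potential* is defined near $X_0$ by
$$F(X)=\lambda(X)+\sum_{j\ge2}\frac{(-1)^j}{j}\,\Gamma\big((\hat AY)^{j-1},\hat AY\big),\qquad Y=X-X_0. \tag{2.2}$$

**Lemma 2.2.** *The potential satisfies $F''(X)=q_{A(X)}$, where $A(X)=(1+\hat AY)^{-1}\hat A$ and $1$ is a formally adjoined unit.*

*Proof.* The form $\Gamma$ is symmetric and $\Gamma(PP',P'')=\Gamma(P,P'P'')$. Hence
$$(F-\lambda)'[D]=\Gamma\big(1-(1+\hat AY)^{-1},\hat AD\big).$$
Differentiating in the direction $E$ gives $\Gamma\big(A(X)E(1+\hat AY)^{-1},\hat AD\big)=\Gamma\big(A(X)E,A(X)D\big)$. The Neumann series shows that $A(X)$ is a frame. □

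**Lemma 2.3.** *In the definite case, the potentials of $k$-dimensional Frobenius algebras are exactly the germs of determinantal functionals of length $k$. For these, $A(X)$ is rational and regular off $Z$, where it satisfies $F''=\mathcal C_{A(X)}$ and*
$$A(X)-A(X')=A(X)(X'-X)A(X'). \tag{2.3}$$

*Proof.* Given (1.1), let $V=V_0\oplus\bigoplus_jV_j$. Here $V_0=\mathbb R^{k_0}$ has the zero product and carries the constant frame of $Q''$. The summand $V_j=M_{m_j}(\mathbb K_j)$ has conjugate transposition as its involution, and $g(u,v)=c_j\operatorname{Re}\operatorname{tr}(uv)$. Identify $M_n(V_j)$ with $M_{nm_j}(\mathbb K_j)$. Stack the $B_{ji}$ into a matrix $B_j$ of full column rank, so that $\Phi_j(X)=B_j^*(X\otimes I)B_j$, and put
$$A^{(j)}(X)=B_j\big(C_j+\Phi_j(X)\big)^{-1}B_j^* .$$
The $j$-th term of (1.1) has Hessian $\Gamma(A^{(j)}D,A^{(j)}E)$, and (2.3) is the resolvent identity. It gives $A(X)=(1+\hat AY)^{-1}\hat A$ with $\hat A=A(X_0)$. By Lemma 2.2, $F$ is a potential.

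Conversely, let $V$ be a definite Frobenius algebra. Admissibility gives $\langle uv,t\rangle=\langle v,u^*t\rangle$, so left multiplication is a $*$-representation. Its kernel $V_0$ is $*$-invariant, whence $V_0V=VV_0=0$. The complement $V_0^\perp$ is a $*$-ideal, isomorphic to an algebra of real matrices closed under transposition. Such an algebra is a direct sum of algebras $M_{m_j}(\mathbb K_j)$ with conjugate transposition [8]. On it we have $g(u,v)=\tau(uv)$, where $\tau=g(\cdot,1)$ is a $*$-invariant trace with $\tau(uu^*)>0$ for $u\ne0$. So $\tau=c_j\operatorname{Re}\operatorname{tr}$ on the $j$-th summand, with $c_j>0$.

Write the $j$-th component of $\hat A$ as $B_jJ_jB_j^*$, where $B_j$ has full column rank and $J_j$ is diagonal with entries $\pm1$. Put $C_j=J_j-\Phi_j(X_0)$, and let the $V_0$-component define $Q''$. The resulting functional (1.1) has the frame $\hat A$ at $X_0$. It therefore differs from (2.2) by an affine function, which we absorb into $Q$. □

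### 2.2 Free Frames

Let $x,y,z,w$ be four vectors of $n$ indeterminates. For a subspace $\mathcal D\subseteq\Sigma$, let $R$ be the quotient of $\mathbb R[x,y,z,w]$ by the quadrics $v^T\Xi v$ with $v\in\{x,y,z,w\}$ and $\Xi\in\mathcal D^\perp$. This ring is a tensor product of four factors. Each factor is $(\mathbb R^n)^*$ in degree one and $\Sigma/\mathcal D^\perp=\mathcal D^*$ in degree two.

Consequently, trilinear forms on $\mathcal D$ correspond bijectively to elements of multidegree $(2,2,2,0)$. One extends the form to $\Sigma$ and evaluates it at $(xx^T,yy^T,zz^T)$. In the same way, linear and bilinear maps from $\mathcal D$ to $M_n(\mathbb R)$ correspond to elements of multidegree $(1,1,2,0)$ and $(1,1,2,2)$.

**Definition 2.4.** A frame is *free over* $\mathcal D$ if the $6k$ coordinates of $a_{xy},a_{xz},a_{xw},a_{yz},a_{yw},a_{zw}$ form a regular sequence in $R$.

We use the following standard facts [20]. Homogeneous elements $t=(t_1,\dots,t_m)$ of positive degree form a regular sequence if and only if they are algebraically independent and $R$ is a free $\mathbb R[t]$-module. In that case $R=W\otimes\mathbb R[t]$ for every graded complement $W$ of the ideal $(t)$, and every subsequence is regular.

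**Lemma 2.5.** *Let $A$ be free over $\mathcal D$.*

*i) Suppose that an element of multidegree $(2,2,2,0)$ lies in each of the three ideals generated by the coordinates of $a_{xy}$, of $a_{yz}$ and of $a_{xz}$. Then it equals $c(a_{xz},a_{zy},a_{yx})$ for a unique real trilinear form $c$ on $V$.*

*ii) If $h\in V\otimes R$ is multihomogeneous and $\langle a_{xy},h\rangle=0$, then $h=\omega a_{xy}$ for a multihomogeneous skew-adjoint matrix $\omega$ over $R$.*

*iii) The monomials in the coordinates of $a_{xy},a_{xz},a_{xw},a_{yz},a_{yw}$ are linearly independent over the subring $R'$ generated by $z$ and $w$.*

*Proof.* In a polynomial ring, ideals generated by disjoint sets of variables intersect in their product, and the relations among variables are the Koszul relations. Both statements pass to free modules. Comparing degrees gives i) and ii). The ideal generated by the elements in iii) has positive degree in $(x,y)$. It therefore meets $R'$ trivially, and we may choose $W\supseteq R'$. □

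The next two lemmas adapt an idea of Ananyan and Hochster [1], who placed any family of quadrics in an algebra generated by a short regular sequence.

**Lemma 2.6.** *i) If $\rho(A)\ge6k$, then $A$ is free over $\Sigma$.*

*ii) Let $\mathcal D^\perp\subseteq\operatorname{span}(\Xi_1,\dots,\Xi_l)+\Sigma(U)$ with $\Xi_i\in\Sigma$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Suppose that the tuples $(\Pi A_r\Pi)_r$ and $(\Pi\Xi_i\Pi)_i$ both have $\rho\ge12k+8l$. Then $A$ is free over $\mathcal D$.*

*Proof.* Consider $m$ complex quadratic forms whose non-trivial combinations all have rank at least $2m$. Their gradients are dependent only on the union of the kernels of these combinations, which has codimension at least $2m-(m-1)$. Elsewhere the common zero set is smooth of codimension $m$. So the zero set has codimension $m$, and the forms are a regular sequence.

For i) take $m=6k$. The matrix of a non-trivial combination of the forms in Definition 2.4 contains a submatrix $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ with $\operatorname{rank}B\ge6k$.

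For ii) add the $4l$ forms $v^T\Xi_iv$, so that $m=6k+4l$, and restrict all four vectors to $U^\perp$. The matrix of a non-trivial combination has a block of rank at least $2m$. Hence these quadrics, together with the linear forms $u^Tv$ for $u$ in a basis of $U$, are a regular sequence in $\mathbb R[x,y,z,w]$. That ring is therefore free over $S_0[t]$, where $t$ denotes the $6k$ forms and $S_0$ is generated by the others. The ideal defining $R$ is generated by an ideal $\mathfrak j$ of $S_0$. So $R$ is free over $(S_0/\mathfrak j)[t]$, and hence over $\mathbb R[t]$. □

Put
$$b:=12k+8\ell,\qquad N(k,\ell):=1152\,(k+\ell)^2\,4^{k+\ell}.$$

**Lemma 2.7.** *Let $T=\mathcal C_A+L$, where $A$ has length $k$ and $L$ is self-adjoint of rank at most $\ell$. Then $T=\mathcal C_{A'}+L'$, where $A'$ has length at most $k$, $\operatorname{rank}L'\le N(k,\ell)$, and $A'$ satisfies the hypothesis of Lemma 2.6 ii) for $\mathcal D=\ker L'$. If $\rho(A)\ge2^{\ell+3}b$, we may take $L'=L$.*

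*Proof.* Start with $U=0$ and a basis $(\Xi_i)$ of the image of $L$. We maintain the property that $T-\mathcal C_A$ has image in $\operatorname{span}(\Xi_i)+\Sigma(U)$.

Suppose that a non-trivial complex combination of the $\Pi A_r\Pi$ has rank less than $b$. Take its real or imaginary part, and then the symmetric or skew part. This gives a non-trivial real combination $B$ of members of one parity with $\operatorname{rank}\Pi B\Pi<4b$. After scaling $B$ and making an orthogonal change of frame, which preserves $\mathcal C_A$, we may assume that $B$ is a member. Delete it, and replace $U$ by $U+\operatorname{im}B$. Treat a combination of the $\Xi_i$ of low rank in the same way, by a change of basis. In both cases the new dimension of $U$ is
$$\dim U+\operatorname{rank}\Pi B\le2\dim U+4b .$$

The process stops after at most $k+\ell$ steps, with $\dim U\le4b(2^{k+\ell}-1)$, and then Lemma 2.6 ii) applies. Moreover,
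$$\operatorname{rank}L'\le\ell+\dim\Sigma(U)\le8b^24^{k+\ell}\le N(k,\ell).$$
As long as only matrices $\Xi_i$ have been deleted, $\dim U\le4b(2^\ell-1)$, and compression by $\Pi$ lowers ranks by at most $2\dim U$. So if $\rho(A)\ge2^{\ell+3}b$, no member of the frame is ever deleted. □

We also need frames that vary smoothly with the operator. The first half of the next proof is the familiar argument with separating vectors, see [16].

**Lemma 2.8.** *Let $\rho(A)\ge6k$. There is a smooth frame-valued map $s$, defined near $\mathcal C_A$, such that $s(\mathcal C_A)=A$ and $\mathcal C_{s(T)}=T$ for every $T$ in its domain that is a sum of $k$ self-adjoint conjugations.*

*Proof.* We first show that if $B$ has length $k$ and $\mathcal C_B=\mathcal C_A$, then $B=OA$ with $O\in\mathcal O(k)$. Let $\mathcal K=\operatorname{span}(A_r)$. Evaluation at $xx^T$ gives
$$\sum_i(B_ix)(B_ix)^T=\sum_r(A_rx)(A_rx)^T, \tag{2.4}$$
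so $B_ix\in\mathcal Kx$ for all $x$. The pairs $(x,y)$ for which the $2k$ vectors $A_rx,A_ry$ are dependent have codimension at least $\rho(A)-(2k-1)>0$. Fix $x$ such that these vectors are independent for a dense set of $y$. For such a $y$ write
$$B_ix=Px,\qquad B_iy=P'y,\qquad B_i(x+y)=P''(x+y),\qquad P,P',P''\in\mathcal K .$$
Independence forces $P=P''=P'$. Since $P$ is determined by $x$, we get $B_i=P\in\mathcal K$. Thus $B=OA$, and (2.4) gives $O^TO=I$.

Let $\mathcal G\subseteq\mathcal O(k)$ be the subgroup that preserves the parities of $A$. Among the frames with these parities, let $\mathcal S$ be the affine subspace through $A$ orthogonal to the orbit $\mathcal GA$. Suppose that $\mathcal C_B$ tends to $\mathcal C_A$. Then $B$ stays bounded, since $\operatorname{tr}\mathcal C_B[I]=\sum_i\|B_i\|^2$, and by the first paragraph its limit points lie in $\mathcal GA$ up to reordering. Replacing $B$ by the point of $\mathcal GB$ nearest to $A$, we may assume that $B\in\mathcal S$ and that $B$ is close to $A$.

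The derivative of $B\mapsto\mathcal C_B$ at $A$ annihilates $\dot A$ only if $\langle a_{xy},x^T\dot Ay\rangle=0$. By Lemmas 2.6 i) and 2.5 ii), this means $\dot A=\omega A$ with $\omega$ real and skew. The matrix $\omega$ preserves parities because the $A_r$ are independent, so $\dot A$ is tangent to $\mathcal GA$. Hence the map is an immersion of $\mathcal S$ near $A$, and we let $s$ be a smooth local left inverse. □

## 3 Functionals Whose Hessians Are Short Sums of Conjugations

We now use the symmetry of the third derivative to construct a product on $V$. The symmetry of the next derivative shows that this product is associative.

### 3.1 The Third Derivative Defines a Product

The following lemma solves a generalised functional identity in the sense of [6]. We need it on a subspace of $\Sigma$, and give a direct proof.

**Lemma 3.1.** *Let $A$ be free over $\mathcal D$, and let $G\mapsto\dot A_G$ be a linear map from $\mathcal D$ to frames with the parities of $A$. Suppose that*
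$$\Theta(D,E,G):=\Gamma(\dot A_GD,AE)+\Gamma(AD,\dot A_GE)$$
*is symmetric on $\mathcal D^3$. Then there are an admissible product on $V$ and a linear map $G\mapsto\omega_G$, with values skew-adjoint and commuting with $*$, such that*
$$\dot A_G=-AGA+\omega_GA\qquad\forall G\in\mathcal D. \tag{3.1}$$
*The linear system (3.1) determines the product and $\omega$ uniquely.*

*Proof.* Let $h\in V\otimes R$, of multidegree $(1,1,2,0)$, represent $\dot A$. Then $\Theta$ is represented by $2\langle a_{xy},h\rangle$. This element lies in the ideal generated by $a_{xy}$ and is symmetric in $x,y,z$. By Lemma 2.5 i),
$$\Theta=-2\,c(a_{xz},a_{zy},a_{yx}) \tag{3.2}$$
for a unique trilinear form $c$. Permuting $x,y,z$ cyclically gives $c(u,v,t)=c(v,t,u)$, and exchanging $x$ and $y$ gives $c(u,v,t)=c(v^*,u^*,t^*)$. These identities say that the product defined by $g(uv,t)=c(u,v,t)$ is admissible.

Now (3.2) reads $\langle a_{xy},h+a_{xz}a_{zy}\rangle=0$. By Lemma 2.5 ii),
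$$h+a_{xz}a_{zy}=\omega_za_{xy},$$
where $\omega_z$ is skew-adjoint of multidegree $(0,0,2,0)$. This is (3.1), and uniqueness follows from Lemma 2.5 iii). The left-hand side is unchanged when we exchange $x$ and $y$ and apply $*$. By uniqueness, $\omega$ commutes with $*$. □

### 3.2 The Product Is Associative

The next proposition is the central step of the paper. For $k=0$ it reduces to the classical fact that the gradient is constant along the kernel of a Hessian of constant rank, see [10].

**Proposition 3.2.** *Suppose that $H''=q_A+L$ near $X_0$, where $H$, $A$ and $L$ are smooth, $L$ has constant rank, and $A(X)$ is free over $\mathcal D_X:=\ker L(X)$ for every $X$. Then the following holds near $X_0$.*

*i) The distribution $\mathcal D$ is integrable.*

*ii) Each point $X_1$ determines a Frobenius product on $V$, which depends smoothly on $X_1$.*

*iii) A potential $F$ formed at $X_1$ from this product and the frame $A(X_1)$ satisfies $F''=q_A$ along the leaf through $X_1$.*

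*If $L=0$, then iii) and the existence of the products hold already for $H\in\mathcal C^3$ and $A\in\mathcal C^1$.*

*Proof.* Let $D,E$ be vector fields in $\mathcal D$, and write $\partial$ for directional derivatives in $\Sigma$. Differentiating $L(E,\cdot)=0$ gives
$$(\partial_GL)(E,\cdot)=-L(\partial_GE,\cdot). \tag{3.3}$$
In particular $(\partial_GL)(E,D)=0$. So $\partial q_A$ agrees with $H'''$ on $\mathcal D^3$ and is symmetric there. Lemma 3.1 provides an admissible product at each point, and a form $\omega$, such that
$$\nabla_GA=-AGA\quad\forall G\in\mathcal D,\qquad\text{where }\nabla_G:=\partial_G-\omega_G. \tag{3.4}$$
The product and $\omega$ solve an injective linear system with smooth coefficients, so they are smooth.

*Integrability.* The right-hand side of (3.2), read as a polynomial, defines a symmetric trilinear form $\Theta_0$ on all of $\Sigma$. By (3.4) and the skewness of $\omega$, we have $\partial_Dq_A=\Theta_0(D,\cdot,\cdot)$. With (3.3) this gives
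$$H'''(D,E,\cdot)=\Theta_0(D,E,\cdot)-L(\partial_DE,\cdot).$$
Exchanging $D$ and $E$ yields $L([D,E],\cdot)=0$, which proves i).

*Associativity.* On a leaf, $\nabla$ is a connection on the trivial bundle with fibre $V$. Let $\kappa$ be its curvature, let $\mu_G$ be the covariant derivative of the product, and put $\alpha(u,v,t)=(uv)t-u(vt)$. For coordinate vector fields $D,E$ on the leaf, (3.4) gives
$$\nabla_E\nabla_DA=-\mu_E(AD,A)+(AEA)DA+AD(AEA)-A(\partial_ED)A .$$
Subtract the same equation with $D$ and $E$ exchanged. The last terms cancel, and the remaining terms are bilinear in the values of $D$ and $E$. In multidegree $(1,1,2,2)$, with $z$ standing for $D$ and $w$ for $E$, the result is
$$\begin{aligned}\kappa_{wz}\,a_{xy}={}&-\mu_w(a_{xz},a_{zy})+\mu_z(a_{xw},a_{wy})\\&+\alpha(a_{xw},a_{wz},a_{zy})-\alpha(a_{xz},a_{zw},a_{wy}).\end{aligned} \tag{3.5}$$
Regard $\kappa$, $\mu$ and the middle argument of $\alpha$ as coefficients in $R'$. The five terms then involve five disjoint sets of the monomials in Lemma 2.5 iii). So each term vanishes, and
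$$\kappa=0,\qquad\mu=0,\qquad\alpha(e_r,a_{zw},e_s)=0\quad\forall r,s .$$
The coordinates of $a_{zw}$ are linearly independent in $R$. Hence $\alpha=0$, which proves ii).

*Integration.* Follow a path $X(t)$ in the leaf, starting at $X_1$. Parallel transport preserves $\langle\cdot,\cdot\rangle$ and $*$. Since $\mu=0$, it also preserves the product. Let $\tilde A(t)$ be the frame $A(X(t))$ transported back to $X_1$. Then $q_{\tilde A}=q_A$, and in the fixed algebra at $X_1$ we have
$$\dot{\tilde A}=-\tilde A\dot X\tilde A .$$
The frame of Lemma 2.2 solves the same initial value problem. This proves iii).

*Regularity.* Let $L=0$, $H\in\mathcal C^3$ and $A\in\mathcal C^1$. The product and $\omega$ are then continuous. Their derivatives are distributions of order one, which can be multiplied by $\mathcal C^1$ functions, and (3.5) holds in this sense. We have shown that (3.5) is a pointwise injective linear system in $(\kappa,\mu,\alpha)$. Its coefficients are $\mathcal C^1$, so it has a $\mathcal C^1$ left inverse, and again $\mu=\alpha=0$. The equation $\mu=0$ shows that the product is $\mathcal C^1$. The integration step is unchanged. □

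### 3.3 The Classification

We begin with the local result, which allows arbitrary signs.

**Theorem 3.3.** *Let $H\in\mathcal C^3$ satisfy $H''=\sum_{r=1}^k\sigma_r\mathcal C(A_r(X))$ near $X_0$, where $A$ is a $\mathcal C^1$ frame with $\rho(A(X_0))\ge6k$. Then, near $X_0$, $H$ is a potential of a $k$-dimensional Frobenius algebra. In particular it is analytic. Conversely, every potential has Hessians of this form, for some analytic frame.*

*Proof.* The rank condition is open, so $A$ is free over $\Sigma$ near $X_0$ by Lemma 2.6 i). Proposition 3.2 with $L=0$ gives a potential with the same Hessian as $H$. The converse is Lemma 2.2. □

In the definite case the conclusion is global, and the frames need not be given continuously.

**Theorem 3.4.** *Let $\Omega\subseteq\Sigma$ be open and connected, and let $H\in\mathcal C^3(\Omega)$. Suppose that every Hessian of $H$ is a sum of $k$ self-adjoint conjugations, and that $H''(X_0)=\mathcal C_A$ with $\rho(A)\ge7k$ for one point $X_0\in\Omega$ and one frame $A$ of length $k$. Then $H$ coincides on all of $\Omega$ with a determinantal functional of length $k$. Conversely, every Hessian of such a functional is a sum of $k$ self-adjoint conjugations.*

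*Proof.* The converse is part of Lemma 2.3. By Lemma 2.8, Theorem 3.3 and Lemma 2.3, $H$ agrees near $X_0$ with a determinantal functional $F$ whose frame $A(X)$ equals $A$ at $X_0$. Put
$$Z_t:=\{X\notin Z:\rho(A(X))<t\}.$$
These sets are defined by polynomial equations in $\Sigma\setminus Z$. Since $X_0\notin Z_{7k}$, the set $Z_{7k}$ has empty interior.

We claim that $Z_{6k}$ has codimension at least two. Let $X'=X+tvv^T$. By (2.3), all members of $A(X)-A(X')$ have their images in the span of the $k$ vectors $A_r(X)v$. Hence
$$\rho(A(X'))\le\rho(A(X))+k .$$
Suppose that $Z_{6k}$ contained a piece of a smooth hypersurface. Some $vv^T$ would be transversal to it, because these matrices span $\Sigma$. Moving the piece in this direction would fill an open subset of $Z_{7k}$, which is impossible. This proves the claim.

Let $\Omega'$ be the component of $\Omega\setminus Z$ that contains $X_0$. By the claim, $\Omega'\setminus Z_{6k}$ is connected and dense in $\Omega'$. The points of this set near which $H=F$ form a non-empty open subset. The subset is also closed. Indeed, at a limit point $X$ we have $H''(X)=\mathcal C_{A(X)}$ with $\rho(A(X))\ge6k$, so $H$ is analytic near $X$ by Lemma 2.8 and Theorem 3.3. It follows that $H=F$ on $\Omega'$.

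If $\Omega'\ne\Omega$, then $\Omega'$ has a boundary point in $\Omega\cap Z$. There $F$ tends to $+\infty$ while $H$ is continuous. So $\Omega'=\Omega$. □

The last theorem needs no condition on the ranks of the conjugating matrices.

**Theorem 3.5.** *Let $H$ be smooth on an open set $\Omega\subseteq\Sigma$. Suppose that every Hessian of $H$ has the form $\mathcal C_A+L$, where $A$ is a frame of length $k$ and $\operatorname{rank}L\le\ell$. Then, near every point of an open dense subset of $\Omega$, $H$ is an envelope of a family of determinantal functionals of length at most $k$, with at most $N(k,\ell)$ parameters. If $A$ can everywhere be chosen with $\rho(A)\ge2^{\ell+3}(12k+8\ell)$, then $\ell$ parameters suffice.*

*Conversely, an envelope of determinantal functionals of length $k$ with $\ell$ parameters has Hessians of the form $\mathcal C_A+L$, with $A$ of length $k$ and $\operatorname{rank}L\le\ell$.*

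*Proof.* For an envelope, implicit differentiation gives
$$H''=F_{XX}-F_{Xp}F_{pp}^{-1}F_{pX}.$$
Together with Lemma 2.3, this proves the converse.

Lemma 2.7 attaches to each Hessian $T$ some data $(A',\Xi,\Pi)$. These data have one of finitely many types, given by the lengths, the parities and the rank of $L'=T-\mathcal C_{A'}$, and they are subject to semialgebraic conditions. Under the additional hypothesis we include the condition $\operatorname{rank}L'\le\ell$.

We use two standard facts [5]. A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map is a finite union of smooth submanifolds on each of which the map is smooth. Hence the operators that admit such data can be partitioned into finitely many submanifolds, on each of which the data can be chosen smoothly and with constant type. The preimages of these submanifolds under $H''$ are locally closed and cover $\Omega$. So the union of their interiors is dense. On each interior, Proposition 3.2 applies to $H''=\mathcal C_{A'}+L'$.

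Let $N=\operatorname{rank}L'$. On a small open set choose a submersion $p(X)\in\mathbb R^N$ whose fibres are connected pieces of leaves, and a smooth section $X_1(p)$. Let $F(\cdot,p)$ be the potential formed at $X_1(p)$ whose affine part is the first-order Taylor polynomial of $H$ at that point. The series (2.2) shows that $F$ is smooth in $(X,p)$. By Lemma 2.3, each $F(\cdot,p)$ is determinantal of length at most $k$.

Along the leaf with parameter $p$, the Hessian of $H-F(\cdot,p)$ is $L'$, which annihilates the tangent vectors of the leaf. Hence the gradient and the value of $H-F(\cdot,p)$ vanish along the leaf:
$$H(X)=F(X,p(X)),\qquad H'(X)=F_X(X,p(X)).$$
Differentiating the first identity gives $F_p\,p'=0$, so $F_p=0$. Differentiating this equation and the second identity gives
$$F_{pX}=-F_{pp}\,p',\qquad L'=F_{Xp}\,p'=-p'^TF_{pp}\,p' .$$
Since $L'$ has rank $N$, the matrix $F_{pp}$ is non-singular. □

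## 4 Discussion of Implications

For barriers, logarithmic homogeneity removes the polynomial and the constant terms of the pencils. The hypothesis on the Hessians then restricts the cone as well.

**Corollary 4.1.** *Let $K\subseteq\Sigma$ be a closed convex cone whose interior meets $\Sigma_{++}$. Let $H$ satisfy the hypotheses of Theorem 3.4 on $K^\circ$, tend to $+\infty$ at $\partial K$, and obey $H(tX)=H(X)-\nu\ln t$ for $t>0$. Then, with $\Phi_j$ as in Definition 1.2 and $\sum_jm_j^2\dim_{\mathbb R}\mathbb K_j\le k$,*
$$H(X)=c_0-\sum_jc_j\ln\det\Phi_j(X),\qquad K^\circ=\{X:\Phi_j(X)\succ0\ \ \forall j\},\qquad\nu=\sum_jc_jd_j .$$
*In particular, $K$ is spectrahedral.*

*Proof.* Write $H$ in the form (1.1), and let $X\in K^\circ\cap\Sigma_{++}$. Then $\Phi_j(X)\succ0$, and
$$H(X)=Q(tX)+\Big(\nu-\sum_jc_jd_j\Big)\ln t-\sum_jc_j\ln\big|\det\big(t^{-1}C_j+\Phi_j(X)\big)\big| .$$
Letting $t\to\infty$ shows that $Q$ is constant, that $\nu=\sum_jc_jd_j$, and that the formula for $H$ holds on $K^\circ\cap\Sigma_{++}$. By analyticity it holds on the intersection of the convex sets $K^\circ$ and $\{X:\Phi_j(X)\succ0\ \forall j\}$. Each side of the formula is finite on one of these sets and tends to $+\infty$ at its boundary. So the two sets are equal. □

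The Hessians of a self-scaled barrier for $\Sigma_+$ are conjugations by positive definite matrices [11, Lemma 3.1]. For $n\ge7$, the case $k=1$ therefore gives $H=c_0-c_1\ln\det(B^TXB)$, and $K=\Sigma_+$ forces $B$ to be square and invertible. This recovers the main theorem of [11] in those dimensions, without any use of the dual barrier.

**Corollary 4.2.** *i) A functional as in Corollary 4.1 is convex and has a rational gradient, and $H/\min_jc_j$ is self-concordant. It has negative curvature in the sense of [18], that is, $H'''(X)[D]\preceq0$ for all $D\in K$.*

*ii) Two functionals that satisfy the hypotheses of Theorem 3.4, with the same $\Omega$, $k$ and $X_0$, are equal if they agree to third order at $X_0$.*

*Proof.* The properties in i) hold for each $-c\ln\det\Phi_j$, with $c\ge1$ for self-concordance, and they pass to sums. In ii) we may use the same frame for both functionals at $X_0$. By (3.2) the third derivative then determines the product, and hence the potential. Both functionals are analytic on $\Omega$. □

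**Example 4.3.** Partition $X$ into $3\times3$ blocks $X_{ij}$ of equal size, and let
$$H=-\ln\det X-\ln\det(X_{11}+X_{22}).$$
This is a barrier for $\Sigma_+$ with algebra $\mathbb R\oplus M_2(\mathbb R)$, so $k=5$. At $X=I$ the frame spans the block matrices $(M\oplus\lambda)\otimes I$ with $M\in M_2(\mathbb R)$ and $\lambda\in\mathbb R$. Thus $\rho=n/3$, and Corollary 4.1 applies when $n\ge105$.

**Example 4.4.** The rank condition in Theorem 3.4 and Corollary 4.1 cannot be dropped, however large $n$ is. Let $\psi\ne0$ be smooth with compact support in $(0,1)$. Using scalar entries of $X$, put
$$H=-\ln\det X+\phi(X_{11},X_{22}),\qquad\phi(s,t)=-\ln(s+t)+\delta\,\psi\Big(\frac{s}{s+t}\Big).$$
For small $\delta>0$ all second partial derivatives of $\phi$ are positive, and $H$ is a convex, logarithmically homogeneous barrier for $\Sigma_+$. With $E^\pm=e_1e_2^T\pm e_2e_1^T$, its Hessian is
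$$\mathcal C(X^{-1})+\phi_{ss}\,\mathcal C(e_1e_1^T)+\phi_{tt}\,\mathcal C(e_2e_2^T)+\tfrac12\phi_{st}\big(\mathcal C(E^+)+\mathcal C(E^-)\big).$$
This is a sum of five self-adjoint conjugations, but $H$ is not analytic.

**Example 4.5.** The barrier for the set $\{X\succ0:\det X\ge1\}$ given by
$$-\ln\det X-\ln\ln\det X=\max_{p>0}\big\{-(1+p)\ln\det X+\ln p+1\big\}$$
illustrates Theorem 3.5 with $k=\ell=1$.

With indefinite signs, algebras that are not semisimple produce functionals outside (1.1). For instance, $\operatorname{tr}(CX^{-1})$ is a potential of the algebra $\mathbb R[\varepsilon]/(\varepsilon^2)$, with trivial involution and with $g(u,v)$ the coefficient of $\varepsilon$ in $uv$.

## 5 Concluding Remarks

Under the rank condition, the barriers with Hessians of Kronecker length $k$ are governed by algebras of dimension $k$, and the standard barrier corresponds to the algebra $\mathbb R$. Without that condition, Theorem 3.5 confines the remaining freedom to a bounded number of parameters, locally on an open dense set.

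We have not optimised the constants. Theorem 3.4 requires $n\ge7k$, and the general bound in Theorem 3.5 is informative only when $\dim\Sigma>N(k,\ell)$. We do not know whether $N(k,\ell)$ can be replaced by a polynomial.

We also do not know whether Theorem 3.5 extends to arbitrary signs. Our proof uses definiteness to split off a member of low rank orthogonally. In the indefinite case such a member can be isotropic and paired with a member of high rank, and the resulting term does not have bounded rank.
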